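# The Speedup Limit of Decentralized Muon: Near-Tight Bounds under Node-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much the convergence guarantee of DeMuon, a decentralized Muon method, can gain from $N$ nodes. We keep its spectral- and nuclear-norm smoothness assumption, take the gradient noise independent across nodes, and give each node its own covariance bound $V_i^2$. These matrices need not commute. From them we define a noise level $\nu$ through a one-parameter family of convex programs. For large $K$ and sufficiently tall matrices, every randomized algorithm that draws one stochastic gradient per node per round has worst-case stationarity error $\Omega((\Delta L\nu^2/K)^{1/4})$ after $K$ rounds. A variant of DeMuon, tuned using the $V_i$, matches this in its leading term up to a factor $\mathcal O(\log^{3/4}(2N))$. Among nodes with equal $\|V_i\|_*$, the best asymptotic speedup ranges from $N$ down to $1$, depending on how the covariances align. For such nodes, methods that see only the averaged gradient can need order $N^{1/3}$ times more rounds than necessary, and this exponent is sharp.

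## 1 Introduction

Muon (Jordan et al., 2024) averages stochastic gradients and steps along the matrix sign of the average:
$$M^{(k)}=(1-\theta)M^{(k-1)}+\theta G(X^{(k)};\xi^{(k)}),\qquad X^{(k+1)}=X^{(k)}-\eta\,\mathrm{msgn}(M^{(k)}).$$
Its analysis measures steps in the spectral norm and gradients in the nuclear norm. He, Ren, Mao and Larsson (2025) combined it with gradient tracking. Their method, DeMuon, solves
$$\min_{X\in\mathbb R^{m\times n}}f(X):=\frac1N\sum_{i=1}^Nf_i(X)\tag{1}$$
over a graph in which node $i$ holds $f_i$. They bound the noise covariance at every node by one matrix $V^TV$ and prove the rate $\mathcal O(K^{-1/4})$. Their leading constant grows at least like $\sqrt N$ and depends on the graph.

In Euclidean geometry, $N$ nodes with independent noise of variance $\sigma^2$ act like one node with variance $\sigma^2/N$. We ask what replaces $\sigma^2/N$ in Muon's geometry. The directions of the noise now matter, and they can differ between nodes. For example, the gradient rows of a linear layer are combinations of that node's inputs. We therefore give each node its own bound $V_i$ and assume independence across nodes.

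We make three contributions.

- **A lower bound for every family $(V_i)$.** For large $K$ and sufficiently tall matrices, no algorithm with one gradient per node per round beats order $(\Delta L\nu^2/K)^{1/4}$, even with free communication. For algorithms that see only the averaged gradient, $\nu$ is replaced by $\bar\nu=\frac1N\mathrm{tr}\,(\sum_iV_i^2)^{1/2}\ge\nu$.
- **Upper bounds with graph-free leading terms.** A retuned DeMuon attains $\bar\nu$. A variant with matrix-weighted momenta, DeMuon-M, attains $\nu$ up to a logarithmic factor in $N$. For a common $V$, the optimal leading term is of order $(\Delta L\|V\|_*^2/(NK))^{1/4}$, and DeMuon attains it.
- **Extremal examples.** Equally noisy nodes may give no asymptotic speedup. For such nodes, gradient averaging can lose a factor of order $N^{1/3}$ in rounds, and no more.

The closest lower bounds concern a single oracle. Tao et al. (2026) determine the complexity of Muon itself under a covariance bound. Zhang and Lin (2026) and Hübler et al. (2026) treat broad classes of algorithms under a scalar moment bound on the nuclear norm of the noise. On graphs, Zhang et al. (2026) show that taking matrix signs before averaging can forfeit linear speedup. That result concerns one update rule, whereas ours applies to all algorithms in the oracle model. Appendix A gives further credit.

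Section 2 fixes the model, Section 3 states the lower bounds, Section 4 presents DeMuon-M, and Section 5 gives examples. Appendices B–E contain the proofs.

## 2 Notation and assumptions

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_F$ for the spectral, nuclear and Frobenius norms. The vertical stack of $Z_1,\dots,Z_N$ is $\mathrm{col}(Z_i)$, and their mean is $\bar Z$. The matrix sign $\mathrm{msgn}(M)$ is the polar factor from the reduced SVD, with $\mathrm{msgn}(0)=0$. All methods start at $X^{(0)}=0$.

**Assumption 1.** Let $\Delta,L>0$, and let $V_1,\dots,V_N$ be positive semidefinite $n\times n$ matrices, not all zero.

(a) $f(0)-\inf f\le\Delta$.

(b) $\|\nabla f_i(X)-\nabla f_i(X')\|_*\le L\|X-X'\|$ for all $i,X,X'$.

(c) The noise $\delta_i=G_i(X;\xi_i)-\nabla f_i(X)$ satisfies $\mathbb E\delta_i=0$ and $\mathbb E[\delta_i^T\delta_i]\preceq V_i^2$ for all $X$. The seeds $\xi_i$ are independent across nodes and rounds.

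(d) The mixing matrix $W$ is doubly stochastic, and $\lambda:=\|W-\mathbf 1\mathbf 1^T/N\|<1$.

**Remark 1.** The noise model of He et al. (2025) corresponds to $V_i^2=V^TV$ for all $i$. They do not require independence across nodes. Without it, all nodes could return the same sample.

For $t>0$ define
$$\Phi(t):=\min_{A_1,\dots,A_N\in\mathbb R^{n\times n}}\frac1N\Big\{\|\mathrm{col}(V_iA_i)\|_*+t\sum_{i=1}^N\|I-A_i\|\Big\}.\tag{2}$$
Suppose node $i$ multiplies its gradient on the right by $A_i$ before averaging. The first term in (2) bounds the remaining noise, and the second prices the bias. We set
$$\nu^2:=\sup_{t>0}\frac{\Phi(t)^3}{t},\qquad\bar\nu:=\frac1N\|\mathrm{col}(V_i)\|_*,\qquad v:=\max_i\|V_i\|_*,\qquad g_0:=\max_i\|\nabla f_i(0)\|_*.\tag{3}$$
Lemma 1 shows that $\bar\nu^2/N\le\nu^2\le\bar\nu^2$.

In each round, a *$K$-round algorithm* chooses one point for each node $i$ and receives $G_i$ at that point. Its choices and its output $\hat X$ may depend on private randomness and on all earlier answers at all nodes. This covers decentralized methods on any graph, with $\hat X$ the network average at a uniformly random iteration.

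An *averaging algorithm* uses the same point at all nodes and sees only $\frac1N\sum_iG_i$. Data-parallel Muon is one example. DeMuon with $W=\mathbf 1\mathbf 1^T/N$ is another.

## 3 Lower bounds

Our main result holds even for algorithms that know the $V_i$. It is proved in Appendix C.3.

**Theorem 1 (all algorithms).** There are absolute constants $c,C>0$ and a function $m_0$ with the following property. Suppose that
$$K\ge C\max\Big\{\frac{v^2}{\Delta L},\frac{\Delta L}{\nu^2}\Big\},\qquad m\ge m_0(n,N,K).\tag{4}$$
Then for every $K$-round algorithm there is an instance satisfying Assumption 1(a)–(c), with $g_0\le2v$, on which
$$\mathbb E\|\nabla f(\hat X)\|_*\ge c\Big(\frac{\Delta L\nu^2}{K}\Big)^{1/4}.\tag{5}$$

**Remark 2.** The noise in this instance is Gaussian given the query. The theorem remains true if each query also returns the exact value $f_i(X)$.

Averaging the gradients before processing them leads to a larger bound, proved in Appendix C.4.

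**Theorem 2 (averaging algorithms).** Under (4), for every $K$-round averaging algorithm, the conclusion of Theorem 1 holds with $\bar\nu$ in place of $\nu$.

## 4 DeMuon-M: A decentralized Muon with matrix-weighted momenta

In DeMuon-M, each node keeps $r$ momenta with different memories and combines them using fixed matrix weights. The tracking and matrix-sign steps are those of DeMuon, which is the case $r=1$, $D_{i,1}=I$.

> **Algorithm 1 (DeMuon-M).**
>
> **Input:** $W$, $\eta>0$, $\theta_1,\dots,\theta_r\in(0,1)$, and $D_{i,\ell}\in\mathbb R^{n\times n}$ with $\sum_{\ell=1}^rD_{i,\ell}=I$ for each $i$.
>
> **Initialize:** $X_i^{(0)}=0$ and $M_i^{(-1,\ell)}=M_i^{(-1)}=U_i^{(-1)}=0$.
>
> **For** $k=0,1,\dots$, each node $i$ draws one gradient $G_i^{(k)}=G_i(X_i^{(k)};\xi_i^{(k)})$ and sets
> $$M_i^{(k,\ell)}=(1-\theta_\ell)M_i^{(k-1,\ell)}+\theta_\ell G_i^{(k)},\qquad M_i^{(k)}=\sum_{\ell=1}^rM_i^{(k,\ell)}D_{i,\ell},$$
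> $$U_i^{(k)}=\sum_{j}w_{ij}\big(U_j^{(k-1)}+M_j^{(k)}-M_j^{(k-1)}\big),$$
> $$X_i^{(k+1)}=\sum_jw_{ij}\big(X_j^{(k)}-\eta\,\mathrm{msgn}(U_j^{(k)})\big).$$

Let $c_W:=\sqrt N\lambda/(1-\lambda)$, and let $b_\ell,s_\ell>0$ satisfy
$$\frac1N\sum_i\|D_{i,\ell}\|\le b_\ell,\qquad\frac1N\|\mathrm{col}(V_iD_{i,\ell})\|_*\le s_\ell.\tag{6}$$
The next bound, proved in Appendix D.1, confines the graph to a remainder term.

**Theorem 3 (consensus and stationarity errors).** Under Assumption 1, Algorithm 1 satisfies $\|X_i^{(k)}-\bar X^{(k)}\|\le c_W\eta$ for all $i,k$. For all $K\ge1$,
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar X^{(k)})\|_*\le\frac{\Delta}{K\eta}+2\sum_{\ell=1}^r\Big(\frac{b_\ell L\eta}{\theta_\ell}+s_\ell\sqrt{\theta_\ell}\Big)+\mathcal R,\tag{7}$$
where
$$\mathcal R=\frac{L\eta}2+2\sum_{\ell=1}^rb_\ell\Big[\frac{g_0}{K\theta_\ell}+c_W\theta_\ell(2v+g_0)+c_W(2c_W+3)L\eta\Big].$$

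Tuning the parameters gives the following rates, proved in Appendix D.2.

**Theorem 4 (convergence).** Under Assumption 1, set
$$\omega=\sum_\ell b_\ell^{1/3}s_\ell^{2/3},\qquad\eta=\Big(\frac{\Delta}{K\omega}\Big)^{3/4}L^{-1/4},\qquad\theta_\ell=\Big(\frac{b_\ell L\eta}{s_\ell}\Big)^{2/3}.$$
For $K$ large enough that all $\theta_\ell<1$,
$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar X^{(k)})\|_*\le5\Big(\frac{\Delta L\omega^3}{K}\Big)^{1/4}+\mathcal O(K^{-1/2}).\tag{8}$$
The hidden constant depends only on $c_W,\Delta,L,v,g_0$ and $(b_\ell,s_\ell)_\ell$. Moreover:

(i) For DeMuon, one can take $\omega^3=\bar\nu^2$.

(ii) For $r=\max\{1,\lceil\log_2(\bar\nu/\nu)\rceil\}\le1+\frac12\log_2N$, there are weights with $\omega^3\le12r^3\nu^2$.

**Remark 3.** Theorems 1 and 4 determine the leading term of the minimax error up to a factor $\mathcal O(r^{3/4})$. This factor is an absolute constant when $\bar\nu=\mathcal O(\nu)$. We do not close the gap in general. The weights in (ii) are computed in advance from all the $V_i$ by solving (2). We have not optimized $\mathcal R$, and we make no claim about higher-order smoothness.

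**Remark 4.** He et al. (2025) measure $\|\frac1N\sum_i\nabla f_i(X_i^{(k)})\|_*$. Along Algorithm 1 this differs from our measure by at most $Lc_W\eta=\mathcal O(K^{-3/4})$.

## 5 Examples

We now fix the noise level of each node and vary only its directions. Below, $e_a$ denotes a standard basis vector. The proof is in Appendix E.

**Proposition 1.** Suppose that $\|V_i\|_*=\sigma$ for all $i$.

(i) We have $\sigma^2/N\le\nu^2\le\bar\nu^2\le\sigma^2\min\{1,n/N\}$ and $\bar\nu^2\le N^{1/3}\nu^2$.

(ii) If the $V_i$ are all equal, then $\nu^2=\bar\nu^2=\sigma^2/N$.

(iii) If $n$ divides $N$ and each matrix $\sigma e_ae_a^T$ occurs at $N/n$ nodes, then $\nu^2=\bar\nu^2=\sigma^2n/N$.

(iv) Let $n=N+1$, with coordinates $0,\dots,N$. Let $V_i^2=u_iu_i^T$, where $u_i=e_0+N^{-1/3}e_i$, so that $\sigma^2\in[1,2]$. Then $\bar\nu^2\ge N^{-2/3}$, while two momenta achieve $\omega^3\le12/N$.

The number of rounds needed for a small target error scales with $\nu^2$, $\bar\nu^2$ or $\omega^3$, according to the theorem used. Case (ii) therefore has linear speedup. In case (iii) with $N=n$, the $N$ nodes are asymptotically no faster than one, up to an absolute constant, whatever the algorithm.

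In case (iv), DeMuon-M has linear speedup, while no averaging algorithm has speedup beyond order $N^{2/3}$. At node $i$, the noise in column $i$ is $N^{-1/3}$ times the noise in column $0$. The node cancels it by subtracting that multiple of column $0$, and restores the subtracted signal from a slower momentum. By (i), this $N^{1/3}$ gain over averaging is the largest possible for equally noisy nodes.

# Appendix

## A Related works

**Muon and variations.** One-sided covariance bounds appear in An et al. (2025) and He et al. (2025). Our descent argument follows the latter and Cutkosky and Mehta (2020). Combining several momenta with scalar weights goes back at least to Lucas et al. (2019). Noise in separate columns does not average out in the nuclear norm. This fact, behind Proposition 1(iii), also underlies the dimension factors of Zhang and Lin (2026) and Hübler et al. (2026).

**Decentralized optimization.** Lu and De Sa (2021) and Yuan et al. (2022) establish Euclidean lower bounds for a common variance. Chen et al. (2026) study node-dependent scalar variances.

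**Lower-bound techniques.** Chains of hidden random directions come from Carmon et al. (2020) and Arjevani et al. (2023). Zhang and Lin (2026), building on work of Jin, use Gaussian masking and links that stay closed under partial information. The function $\Phi$ is a Peetre $K$-functional (Bergh and Löfström, 1976). Dualizing a bias–variance tradeoff to find a hard problem is in the spirit of Donoho (1994). The new step here is a chain that realizes the dual solution for noncommuting $V_i$ while keeping every $f_i$ smooth.

## B Proof overview

The dual of (2) assigns a matrix $B_i$ to each node. We build a chain whose $j$th link contributes $\Theta_jB_i$ to the gradient at node $i$, where $\Theta_j$ is a hidden Gaussian matrix. One dual constraint makes each $f_i$ smooth. The other limits how fast the nodes can jointly learn $\Theta_j$. The next link stays closed until most of $\Theta_j$ is known. The upper bound uses primal solutions of (2) at geometrically spaced values of $t$.

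Write $\mathrm{abs}(B)=(B^TB)^{1/2}$. For $S\succeq0$, write $\|X\|_S^2=\mathrm{tr}(XSX^T)$, so that $\|X\|_S^2\le\mathrm{tr}(S)\|X\|^2$. Polar decomposition and Cauchy–Schwarz give
$$|\langle\Theta B,X\rangle|\le\|\Theta\|\,\|B\|_*^{1/2}\,\|X\|_{\mathrm{abs}(B)}.\tag{9}$$
Since $S\mapsto\mathrm{tr}\,S^{1/2}$ is concave and monotone, every random matrix $Z$ satisfies
$$\mathbb E[Z^TZ]\preceq S\ \Longrightarrow\ \mathbb E\|Z\|_*\le\mathrm{tr}\,S^{1/2}.\tag{10}$$

**Lemma 1.** (i) For $t>0$,
$$\Phi(t)=\max\Big\{\frac1N\sum_i\mathrm{tr}(Y_i^TV_i):\ \sum_iY_i^TY_i\preceq I,\ \ \|Y_i^TV_i\|_*\le t\ \ \forall i\Big\}.\tag{11}$$

(ii) We have $\bar\nu^2/N\le\bar\nu^3/v\le\nu^2\le\bar\nu^2$. The supremum in (3) is attained at some $t\le v$. For this $t$, the numbers $\kappa=\Phi(t)$ and $\beta=t/\kappa$ satisfy $1\le\beta\le N$ and $\nu^2\le\kappa t\le v^2$.

(iii) For this $t$, let $(Y_i)$ solve (11), and put $B_i=Y_i^TV_i/\kappa$. Then $\|B_i\|_*\le\beta$, $\bar B\succeq0$ and $\mathrm{tr}\,\bar B=1$. There is also a matrix $\Gamma\succeq0$ with $\mathrm{tr}\,\Gamma\le1$ such that
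$$\frac1N\sum_i|\langle\Theta B_i,X\rangle|\le\|\Theta\|\,\|X\|_\Gamma\qquad\text{for all }\Theta,X.\tag{12}$$

*Proof.* (i) Write $\|\mathrm{col}(V_iA_i)\|_*$ as the maximum of $\sum_i\mathrm{tr}(Y_i^TV_iA_i)$ over the compact convex set $\sum_iY_i^TY_i\preceq I$. Exchange minimum and maximum by Sion's theorem. The infimum over $A_i$ of $t\|I-A_i\|-\mathrm{tr}(Y_i^TV_i(I-A_i))$ is $0$ if $\|Y_i^TV_i\|_*\le t$, and $-\infty$ otherwise.

(ii) Taking $A_i=0$ or $A_i=I$ gives $\Phi(t)\le\min\{t,\bar\nu\}$. Hence $\nu\le\bar\nu$ and $\beta\ge1$. For $t\ge v$ the last constraint in (11) is redundant, so $\Phi(t)=\bar\nu$. This gives $\nu^2\ge\bar\nu^3/v$. Since $\Phi$ is continuous and $\Phi(t)^3/t\le t^2$, the supremum is attained in $(0,v]$.

By (2), $\Phi(t)/t$ is nonincreasing, so $\beta\le v/\bar\nu\le N$. Finally, $\nu^2=\kappa^3/t\le\kappa t\le t^2\le v^2$.

(iii) Replacing every $Y_i$ by $Y_iO$, with $O$ orthogonal, preserves feasibility. Optimality therefore gives $\|\bar B\|_*=\mathrm{tr}\,\bar B=1$, which forces $\bar B\succeq0$.

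Let $(A_i)$ solve (2), and put
$$S_0=\frac{\mathrm{abs}(\mathrm{col}(V_iA_i))}{N\kappa},\qquad S_i=\frac{\mathrm{abs}(B_i(I-A_i))}{N},\qquad\Gamma=\sum_{i=0}^NS_i.$$
Then $\mathrm{tr}\,\Gamma\le\Phi(t)/\kappa=1$. For any signs $\varepsilon_i$, split $B_i=B_iA_i+B_i(I-A_i)$. Since $\|\mathrm{col}(\varepsilon_iY_i)\|\le1$, polar decomposition gives
$$\frac1N\sum_{i=1}^N\varepsilon_iB_i=\sum_{i=0}^NQ_iS_i\qquad\text{with }\|Q_i\|\le1.$$
By (9), the inner product of $X$ with $\Theta$ times this matrix is at most $\|\Theta\|\sum_i(\mathrm{tr}\,S_i)^{1/2}\|X\|_{S_i}$. Cauchy–Schwarz now gives (12). ∎

The next lemma is standard. It shows that a few exact linear measurements reveal little of a tall Gaussian matrix.

**Lemma 2.** Let $\Xi\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,S/d)$ rows. Let $x_1,\dots,x_q\in\mathbb R^d$ be chosen in order, each as a function of the earlier products $x_j^T\Xi$ and of data independent of $\Xi$. Then the orthogonal projector $Q$ onto their span satisfies $\mathbb E\|Q\Xi\|_F^2\le q\,\mathrm{tr}(S)/d$.

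*Proof.* Orthonormalize the vectors in order, skipping dependent ones. By induction and rotation invariance, conditioning on the past leaves $\Xi$ with its original Gaussian law on the orthogonal complement of the previous vectors. Each new unit vector $x$ thus has $x^T\Xi\sim\mathcal N(0,S/d)$ conditionally. Sum the second moments. ∎

## C Proof of the main results in Section 3

Take $t,\kappa,\beta,Y_i,B_i,\Gamma$ from Lemma 1. Fix positive integers $T,\tau$ with $T\le K$ and $T\tau\le2K$. In this appendix, $\mathcal O(\cdot)$ hides only absolute constants.

### C.1 The hard instance

Split $X\in\mathbb R^{Td\times n}$ into row blocks $X_{[1]},\dots,X_{[T]}\in\mathbb R^{d\times n}$. Let $\Theta_1,\dots,\Theta_T\in\mathbb R^{d\times n}$ have independent $\mathcal N(0,1/d)$ entries. Fix three smooth scalar functions:

- $\psi$ is odd, with $\psi(x)=x$ on $[-1,1]$, $0\le\psi'\le1$, $|\psi|\le2$ and $\psi''$ bounded;
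- $\gamma$ is nondecreasing, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$;
- $\chi$ takes values in $[0,1]$, and equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$.

Put $\Lambda=\bar B+I/(16n)$, so that $\mathrm{tr}\,\Lambda=17/16$. Define a smoothed nuclear norm by
$$\rho(E)=\max_{\|D\|\le1}\Big\{\langle D\Lambda,E\rangle-\tfrac18\|D\|_\Lambda^2\Big\}.\tag{13}$$
The maximizer $D(E)$ is the $\|\cdot\|_\Lambda$-projection of $4E$ onto the spectral unit ball. Hence $\nabla\rho(E)=D(E)\Lambda$ and $\|D(E)-D(E')\|_\Lambda\le4\|E-E'\|_\Lambda$.

For $j\in[T]$, define the following functions of $X$:
$$z_{ij}=\langle\Theta_jB_i,X_{[j]}\rangle,\qquad\gamma_j=\gamma\big(\rho(X_{[j]}-\Theta_j)\big),\qquad\gamma_0=0,$$
$$\pi_j=2\beta\,\psi\Big(\beta^{-1}\sqrt{1+\|X_{[j]}\|_\Gamma^2}\Big),\qquad q_{ij}=\beta\,\psi(z_{ij}/\beta)+\pi_j.$$
With $\chi_R=\chi(\|X\|_F/R)$, set
$$H_i=\sum_{j=1}^T(\gamma_{j-1}q_{ij}-z_{ij}),\qquad F_i=\chi_RH_i+\tfrac12\|X\|_\Lambda^2,\qquad F=\frac1N\sum_iF_i.\tag{14}$$

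When $\gamma_{j-1}=0$, link $j$ is the linear function $-z_{ij}$. When $\gamma_{j-1}=1$ and $|z_{ij}|\le\beta$, it equals $\pi_j$, which does not involve $\Theta_j$.

**Lemma 3.** There are absolute constants $C_0,C_1\ge1$ such that the following holds for $R=C_1n^{3/2}NK$ whenever $\max_j\|\Theta_j\|\le2$.

(i) $\|\nabla F_i(X)-\nabla F_i(X')\|_*\le C_0\beta\|X-X'\|$.

(ii) $F(0)-\inf F\le4T$.

(iii) If $\|X\|_F\ge R$ or $\gamma_T(X)>0$, then $\|\nabla F(X)\|_*\ge1/8$.

*Proof.* (i) Call a function $g$ *$a$-tame* for a seminorm $|\cdot|$ if it is bounded by $a$ and
$$|\langle\nabla g(X),D\rangle|\le a|D|,\qquad|\langle\nabla g(X)-\nabla g(X'),D\rangle|\le a|X-X'|\,|D|.$$
The product of an $a$-tame function and an $a'$-tame function is $4aa'$-tame.

Fix $i$ and let $S=\Lambda+\Gamma+\mathrm{abs}(B_i)/\beta$, so that $\mathrm{tr}\,S\le4$. Put $|X|_j^2=\|X_{[j-1]}\|_S^2+\|X_{[j]}\|_S^2$, with $X_{[0]}=0$. The properties of $\rho$ show that $\gamma_{j-1}$ is $\mathcal O(1)$-tame for $|\cdot|_j$. By (9), the linear function $z_{ij}/\beta$ is $2$-Lipschitz for $|\cdot|_j$. The square root in $\pi_j$ has first and second derivatives bounded by $1$ in that seminorm. As $\beta\ge1$, both $q_{ij}$ and $\gamma_{j-1}q_{ij}$ are $\mathcal O(\beta)$-tame.

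We have $\sum_j|X|_j^2\le2\|X\|_S^2\le8\|X\|^2$. Summing over $j$ with Cauchy–Schwarz gives
$$\|\nabla H_i(X)-\nabla H_i(X')\|_*\le\mathcal O(\beta)\|X-X'\|,\qquad\|\nabla H_i(X)\|_*\le\mu,$$
where $1\le\mu=\mathcal O(\beta\sqrt T)=\mathcal O(NK)$.

Since $\pi_j(0)=2$, we have $0\le H_i(0)\le2T$. Thus $|H_i|\le4R\mu$ on the support of $\chi_R$. The gradient of $\chi_R$ has nuclear norm $\mathcal O(\sqrt n/R)$, and its Lipschitz constant from the spectral to the nuclear norm is $\mathcal O(n/R^2)$. The product rule gives
$$\|\nabla(\chi_RH_i)\|_*=\mathcal O(\sqrt n\,\mu),\tag{15}$$
and shows that $\nabla(\chi_RH_i)$ has Lipschitz constant $\mathcal O(\beta+n\mu/R)=\mathcal O(\beta)$. The quadratic term adds at most $\mathrm{tr}\,\Lambda$.

(ii) By (12) and $|\psi(x)|\le\min\{|x|,2\}$,
$$\Big|\frac1N\sum_i\beta\,\psi(z_{ij}/\beta)\Big|\le\min\{2\|X_{[j]}\|_\Gamma,\,2\beta\}\le\pi_j.$$
Therefore
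$$\bar q_j:=\frac1N\sum_iq_{ij}\ge0.\tag{16}$$
By (9) and $\bar B\preceq\Lambda$, it follows that
$$F(X)\ge\sum_j\big(\tfrac12\|X_{[j]}\|_\Lambda^2-2\|X_{[j]}\|_\Lambda\big)\ge-2T.$$
Also $F(0)\le2T$.

(iii) If $\|X\|_F\ge R$, then $\|X\Lambda\|_*\ge R/(16n)$. For large $C_1$, this exceeds the bound (15) by at least $1$.

Otherwise $\chi_R=1$ near $X$. Let $j$ be the first index with $\gamma_j>0$. Put $E=X_{[j]}-\Theta_j$ and $D=D(E)$. Then $\rho(E)>1/4$ and $\gamma_{j-1}=0$. With $\bar q_{T+1}=0$, block $j$ of $\nabla F$ equals
$$E\Lambda+\frac{\Theta_j}{16n}+\bar q_{j+1}\,\gamma'(\rho(E))\,D\Lambda.$$
Take the inner product with $D$. The first term gives at least $\rho(E)$ by (13). The second gives at least $-1/8$. The third is nonnegative by (16). Since $\|D\|\le1$, the claim follows. ∎

We next define the oracle. Differentiating $z_{ij}$ contributes $\chi_Ra_{ij}\Theta_jB_i$ to block $j$ of $\nabla F_i$, where
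$$a_{ij}=\gamma_{j-1}\psi'(z_{ij}/\beta)-1\in[-1,0].$$
A seed at node $i$ consists of matrices $Z_{i1},\dots,Z_{iT}\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,1/d)$ entries. Let $j^*$ be the largest $j$ with $a_{ij}\ne0$. It exists because $a_{i1}=-1$. The oracle returns $F_i(X)$ and $\nabla F_i(X)$, after adding
$$\chi_Ra_{ij^*}\frac{\sqrt\tau}{\kappa}Z_{ij^*}V_i\tag{17}$$
to block $j^*$ of the gradient. This noise is centered, and its covariance is at most $\tau V_i^2/\kappa^2$.

### C.2 Each link takes $\tau$ rounds

Call $X$ *$p$-blind* if either $\|X\|_F\ge2R$, or both of the following hold:
$$\rho(X_{[j]}-\Theta_j)\ge\tfrac12\quad\forall j\ge p,\qquad|z_{ij}(X)|\le\beta\quad\forall i,\ \forall j>p.\tag{18}$$

**Lemma 4.** There is $d_0(n,N,K)$ such that the following holds for $d\ge d_0$ and every $T\tau$-round algorithm. With probability at least $1/2$, all $\|\Theta_j\|\le2$, the origin is $1$-blind, and the output is $T$-blind.

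*Proof.* Divide the rounds into $T$ consecutive phases of length $\tau$. Count the origin as an extra query in phase $1$, and the output as an extra query in phase $T$.

*An auxiliary run.* Run the algorithm with the same randomness, but answer queries in phase $p$ using
$$H_i^{[p]}=\sum_{j\le p}(\gamma_{j-1}q_{ij}-z_{ij})+\sum_{j>p}\pi_j$$
in place of $H_i$, and with $j^*$ restricted to $j\le p$.

Under (18), the functions $H_i$ and $H_i^{[p]}$ have the same value and gradient, and $a_{ij}=0$ for $j>p$. When $\|X\|_F\ge2R$, both $\chi_R$ and its gradient vanish. So the two oracles agree at every $p$-blind point. By induction over rounds, the two runs coincide if every auxiliary query in each phase $p$ is $p$-blind.

We show that this event has probability tending to $1$ as $d\to\infty$. All queries below belong to the auxiliary run, and we need only check those with $\|X\|_F<2R$.

*The second condition in (18).* A query in phase $p$ is independent of $\Theta_j$ for $j>p$. Hence $\mathbb E[z_{ij}^2\mid X]\le4R^2\beta^2/d$. Apply Markov's inequality and a union bound.

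*The first condition in (18).* Fix $j$. For rounds $k$ in phase $j$, define
$$O_i^{(k)}=\Theta_jY_i^T+\sqrt\tau\,Z_{ij}^{(k)},\qquad\Xi=\Theta_j-\frac1{\sqrt\tau}\sum_{k,i}Z_{ij}^{(k)}Y_i,\qquad S=I+\sum_iY_i^TY_i\preceq2I.$$
These random matrices are jointly Gaussian, with independent and identically distributed rows. Direct calculation gives
$$\mathbb E[\Xi^TO_i^{(k)}]=0,\qquad\mathbb E[\Xi^T\Theta_j]=I,\qquad\mathbb E[\Xi^T\Xi]=S,\qquad\Theta_jS=\Xi+\frac1\tau\sum_{k,i}O_i^{(k)}Y_i.\tag{19}$$
Consequently, $\Xi$ is independent of the following data taken together:

- the algorithm's randomness and $\Theta_1,\dots,\Theta_{j-1}$;
- the matrices $O_i^{(k)}$;
- all seed matrices other than the $Z_{ij}^{(k)}$ of phase $j$.

Answers before phase $j$ are functions of these data. An answer in phase $j$ involves $\Theta_j$ only through the scalar $z_{ij}$ and the term $\chi_Ra_{ij}\Theta_jB_i$. If $a_{ij}\ne0$, this term combines with (17) to give $\chi_Ra_{ij}\kappa^{-1}O_i^{(k)}V_i$. If $a_{ij}=0$, the term vanishes and $Z_{ij}^{(k)}$ is not used. By the last identity in (19), $z_{ij}$ is determined by the data, the query and $X_{[j]}^T\Xi$.

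Lemma 2 therefore applies to the columns of $X_{[j]}$, over all queries in phases $1,\dots,j$. The projector $Q$ onto their span satisfies
$$\mathbb E\|Q\Xi\|_F^2\le\frac{2n^2(2NK+2)}{d}.$$
For the queries being checked, $|\langle\Xi\Lambda,X_{[j]}\rangle|\le4R\|Q\Xi\|_F$. This bound tends to $0$ in probability.

By (19) and the law of large numbers, $\Xi^T\Theta_j\to I$, $\Xi^T\Xi\to S$ and $\Theta_j^T\Theta_j\to I$ in probability. In particular, $\|\Xi\|\le3/2$ and $\|\Theta_j\|\le2$ with probability tending to $1$. Taking $D=-\frac23\Xi$ in (13) gives, for all these queries simultaneously,
$$\rho(X_{[j]}-\Theta_j)\ge\tfrac23\langle\Xi\Lambda,\Theta_j-X_{[j]}\rangle-\tfrac18\mathrm{tr}\,\Lambda=\tfrac{13}{24}\mathrm{tr}\,\Lambda-o(1)>\tfrac12.$$

Take a union bound over $j$. Every failure probability above is bounded, by Markov's or Chebyshev's inequality, by a function of $(n,N,K)$ divided by $d$. Thus $d_0$ depends only on $(n,N,K)$. ∎

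### C.3 Proof of Theorem 1

Set
$$\tau_0=\sqrt{\frac{8C_0\kappa tK}{\Delta L}},\qquad\tau=\lceil\tau_0\rceil,\qquad T=\lceil K/\tau\rceil,\qquad\alpha=\frac\kappa{\sqrt\tau},\qquad h=\frac{C_0\alpha\beta}L.$$
With $C=8C_0$, condition (4) and Lemma 1(ii) give $1\le\tau_0\le K$. Hence $\tau\le2\tau_0$ and $K\le T\tau\le2K$.

Take $d=d_0$ and $m_0\ge Kd_0$. Define $f_i(X)=\alpha hF_i(X/h)$, ignoring rows beyond the first $Td$. Scale the oracle accordingly, so that gradient answers are multiplied by $\alpha$.

Suppose that $\max_j\|\Theta_j\|\le2$. By (17), the noise covariance is at most $V_i^2$. By Lemma 3, each $f_i$ satisfies Assumption 1(b), and
$$f(0)-\inf f\le4T\alpha h=\frac{4C_0T\kappa t}{\tau L}\le\frac{8C_0\kappa tK}{\tau^2L}\le\Delta.$$
If the origin is also $1$-blind, the only nonzero block of $\nabla F_i(0)$ is $-\Theta_1B_i$. As $\|B_i\|_*\le v/\kappa$ and $\alpha\le\kappa$, this gives $g_0\le2v$.

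Grant the algorithm $T\tau$ rounds. By Lemma 4 and averaging, some realization of $(\Theta_j)$ has both properties above and makes $\hat X/h$ $T$-blind with probability at least $1/2$. Lemma 3(iii) then gives
$$\mathbb E\|\nabla f(\hat X)\|_*\ge\frac\alpha{16}\ge\frac{\kappa}{16\sqrt{2\tau_0}}=c\Big(\frac{\Delta L\kappa^3}{tK}\Big)^{1/4}.$$
Since $\kappa^3/t=\nu^2$, this is (5). ∎

### C.4 Proof of Theorem 2

Let $V_\circ=\frac1N(\sum_iV_i^2)^{1/2}$. For a single node with bound $V_\circ$, both $\nu$ and $v$ equal $\|V_\circ\|_*=\bar\nu$. We may take $m_0$ nondecreasing in $N$. Since $\nu\le\bar\nu\le v$, condition (4) implies its single-node version.

View the averaging algorithm as a single-node algorithm, and take its hard instance $f$ from Theorem 1. The noise in that instance has the form $a(X)ZV_\circ$, placed in a block determined by $X$, with $|a(X)|\le1$.

Give all $N$ nodes the objective $f$. Give node $i$ the noise $a(X)Z_iV_i$ in the same block, with independent Gaussian matrices $Z_i$. Assumption 1(a)–(c) holds. The matrices $\frac1N\sum_iZ_iV_i$ and $ZV_\circ$ both have independent $\mathcal N(0,V_\circ^2/d)$ rows. The averaged answers therefore have the law of the single-node oracle. ∎

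## D Proof of the main results in Section 4

### D.1 Proof of Theorem 3

*Consensus and descent.* For $j\ge1$, the matrix $W^j-\mathbf 1\mathbf 1^T/N$ has spectral norm at most $\lambda^j$. Its rows and columns thus have $\ell_1$-norm at most $\sqrt N\lambda^j$. Unrolling the update of $X_i^{(k)}$ gives $\|X_i^{(k)}-\bar X^{(k)}\|\le c_W\eta$. Double stochasticity gives $\bar U^{(k)}=\bar M^{(k)}$ and $\|\bar X^{(k+1)}-\bar X^{(k)}\|\le\eta$.

For any matrices $G,U$, we have $\langle G,\mathrm{msgn}(U)\rangle\ge\|G\|_*-2\|U-G\|_*$. Smoothness then gives
$$f(\bar X^{(k+1)})\le f(\bar X^{(k)})-\eta\|\nabla f(\bar X^{(k)})\|_*+2\eta\|\bar M^{(k)}-\nabla f(\bar X^{(k)})\|_*+\frac{2\eta}N\sum_i\|U_i^{(k)}-\bar U^{(k)}\|_*+\frac{L\eta^2}2.\tag{20}$$

*Momentum error.* Write $M_i^{(k,\ell)}-\nabla f_i(\bar X^{(k)})=E_i^{(k,\ell)}+R_i^{(k,\ell)}$, where
$$E_i^{(k,\ell)}=\theta_\ell\sum_{j=0}^k(1-\theta_\ell)^{k-j}\delta_i^{(j)},$$
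$$R_i^{(k,\ell)}=\theta_\ell\sum_{j=0}^k(1-\theta_\ell)^{k-j}\big(\nabla f_i(X_i^{(j)})-\nabla f_i(\bar X^{(k)})\big)-(1-\theta_\ell)^{k+1}\nabla f_i(\bar X^{(k)}).$$
We have $\|X_i^{(j)}-\bar X^{(k)}\|\le(c_W+k-j)\eta$ and $\|\nabla f_i(\bar X^{(k)})\|_*\le g_0+kL\eta$. Since $\theta_\ell\sum_{j\ge0}(1-\theta_\ell)^j\min\{j,k\}\le1/\theta_\ell$, it follows that
$$\|R_i^{(k,\ell)}\|_*\le(1-\theta_\ell)^{k+1}g_0+L\eta(c_W+1/\theta_\ell).\tag{21}$$

Let $E=\frac1N\sum_iE_i^{(k,\ell)}D_{i,\ell}$. Cross terms between different nodes or rounds have mean zero, so
$$\mathbb E[E^TE]\preceq\frac{\theta_\ell}{N^2}\sum_iD_{i,\ell}^TV_i^2D_{i,\ell}.$$
By (10) and (6), $\mathbb E\|E\|_*\le s_\ell\sqrt{\theta_\ell}$. Using $\sum_\ell D_{i,\ell}=I$, we obtain
$$\mathbb E\|\bar M^{(k)}-\nabla f(\bar X^{(k)})\|_*\le\sum_\ell\Big\{s_\ell\sqrt{\theta_\ell}+b_\ell\big[(1-\theta_\ell)^{k+1}g_0+L\eta(c_W+1/\theta_\ell)\big]\Big\}.\tag{22}$$

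*Tracking error.* By (10), $\delta_i^{(k)}$ and $E_i^{(k,\ell)}$ have expected nuclear norm at most $v$. Together with (21), this gives
$$\mathbb E\|M_i^{(k,\ell)}-M_i^{(k-1,\ell)}\|_*=\theta_\ell\,\mathbb E\|G_i^{(k)}-M_i^{(k-1,\ell)}\|_*\le\theta_\ell(2v+g_0)+2(c_W+1)L\eta.$$
For $k=0$, the same bound follows from $\mathbb E\|G_i^{(0)}\|_*\le v+g_0$. Unrolling the tracker gives
$$U_i^{(k)}-\bar U^{(k)}=\sum_{j=0}^k\sum_{i'}\big(W^{k-j+1}-\mathbf 1\mathbf 1^T/N\big)_{ii'}\big(M_{i'}^{(j)}-M_{i'}^{(j-1)}\big).$$
The bound on the columns now yields
$$\frac1N\sum_i\mathbb E\|U_i^{(k)}-\bar U^{(k)}\|_*\le c_W\sum_\ell b_\ell\big[\theta_\ell(2v+g_0)+2(c_W+1)L\eta\big].\tag{23}$$

Take expectations in (20), insert (22) and (23), sum over $k<K$, and divide by $K\eta$. Since $\sum_k(1-\theta_\ell)^{k+1}\le1/\theta_\ell$, this proves (7). ∎

### D.2 Proof of Theorem 4

With the stated $\theta_\ell$, the first two terms of (7) add up to $\Delta/(K\eta)+4\omega(L\eta)^{1/3}$. With the stated $\eta$, this equals $5(\Delta L\omega^3/K)^{1/4}$. Also $\eta=\Theta(K^{-3/4})$ and $\theta_\ell=\Theta(K^{-1/2})$, so $\mathcal R=\mathcal O(K^{-1/2})$. This proves (8). For (i), take $b_1=1$ and $s_1=\bar\nu$.

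For (ii), let $A_{i,0}=0$ and $A_{i,r}=I$. For $0<\ell<r$, let $(A_{i,\ell})_i$ solve (2) at $t=8^\ell\nu$. By (3), $\Phi(8^\ell\nu)\le2^\ell\nu$. Hence
$$\frac1N\|\mathrm{col}(V_iA_{i,\ell})\|_*\le2^\ell\nu,\qquad\frac1N\sum_i\|I-A_{i,\ell}\|\le4^{-\ell}.$$
These inequalities also hold at $\ell=0$, and at $\ell=r$ because $\bar\nu\le2^r\nu$.

The weights $D_{i,\ell}=A_{i,\ell}-A_{i,\ell-1}$ sum to $I$. They satisfy (6) with $b_\ell=5\cdot4^{-\ell}$ and $s_\ell=\frac32\,2^\ell\nu$. Thus $\omega^3=\frac{45}4r^3\nu^2$. The bound on $r$ follows from $\bar\nu\le\sqrt N\nu$. ∎

## E Proof of the main results in Section 5

*Proof of Proposition 1.* (i) In (11), take $Y_i=I/\sqrt N$ and $t=\sigma/\sqrt N$. This gives $\Phi(t)\ge t$, so $\nu^2\ge\sigma^2/N$. The triangle inequality gives $\|\mathrm{col}(V_i)\|_*\le N\sigma$. Comparison with the Frobenius norm gives $\|\mathrm{col}(V_i)\|_*\le\sqrt{nN}\,\sigma$. Lemma 1(ii) gives $\bar\nu^3/\sigma\le\nu^2\le\bar\nu^2$. Therefore
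$$\nu^2\ge(\bar\nu^3/\sigma)^{2/3}(\sigma^2/N)^{1/3}=\bar\nu^2N^{-1/3}.$$

(ii) Here $\bar\nu=\sigma/\sqrt N$, and (i) gives $\nu=\bar\nu$.

(iii) In (11), take $Y_i=\sqrt{n/N}\,V_i/\sigma$ and $t=\sigma\sqrt{n/N}$. Then $\sum_iY_i^TY_i=I$ and $\Phi(t)\ge t$. So $\nu^2\ge\sigma^2n/N$, and (i) gives equality throughout.

(iv) Put $a=N^{-1/3}$. For any matrices $D_i$, the stacks $\mathrm{col}(V_iD_i)$ and $\mathrm{col}(u_i^TD_i)$ have the same Gram matrix, and hence the same nuclear norm. The stack $\mathrm{col}(u_i^T)$ contains the submatrix $aI_N$, so $\bar\nu\ge a$.

Take $D_{i,2}=ae_0e_i^T$ and $D_{i,1}=I-D_{i,2}$. Then $u_i^TD_{i,1}=e_0^T$ and $u_i^TD_{i,2}=ae_i^T$. Thus (6) holds with $(b_1,s_1)=(2,N^{-1/2})$ and $(b_2,s_2)=(a,a)$. It follows that $\omega^3=(1+2^{1/3})^3/N\le12/N$. ∎
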